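# A short proof that maximizing the median is APX-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** Given finitely many vectors, the Maximum Median Problem asks for a convex combination of them whose median entry is as large as possible. Benati and Rizzi proved that it is APX-hard, already for 0/1 vectors. We give a shorter proof from the same starting point, the hardness of approximating node cover in graphs of maximum degree 3. Their proof uses the Nemhauser–Trotter theorem and an exchange argument. Ours replaces both by two counting inequalities, and it applies to 0/1 matrices with at most two ones in a row and four in a column. Applied to hypergraphs, the same count shows that, unless P = NP, general 0/1 instances cannot be approximated within any constant factor greater than 1/2.

**Keywords** Median optimization · Quantile optimization · APX-hardness · Node cover

## 1 Introduction

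Let $r^1,\dots,r^K$ be vectors with $T$ entries each. We look for convex weights $\lambda_1,\dots,\lambda_K$ that make the median entry of $\sum_j\lambda_jr^j$ as large as possible. When the vectors list the past returns of $K$ assets, the weights describe a portfolio, and the median serves as a measure of return that resists outliers [2,3].

Benati and Rizzi [3, Theorem 4] showed that this problem is APX-hard, even with all entries in $\{0,1\}$. Theirs is the only earlier proof that we know of. It is a Turing reduction from node cover in graphs of maximum degree 3. The Nemhauser–Trotter theorem [7] first ensures that the cover sought contains at least half of the nodes, which their construction needs. A given solution is then made minimal, and weight is shifted along edges until all positive weights are equal. To pay for these shifts, the construction has two rows for each node, and the analysis relies on the degree bound.

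We show that the weights need not be modified at all. With a single row for each node, a small cover can be read directly from any solution with a large median. No preprocessing theorem is required, and the degree bound plays no part in the analysis. The outline of the reduction is due to [3]: rows for edges, rows for nodes, zero rows as padding, a search over the cover size, and one extra node for each edge left uncovered. Selecting nodes at half the threshold is the classical rounding for node cover, see Hochbaum [6]. Our contribution is the smaller matrix and the count in Lemma 3.

Several neighbouring problems are also known to be hard. Qiu et al. [10] proved strong NP-hardness for covering linear programs in which a prescribed number of constraints may be violated (as we recall it, also by way of node cover). Choo et al. [4] proved it NP-hard to find a point of the simplex satisfying a prescribed number of inequalities with 0/1 coefficients. Teh and Goldberg [11] used node cover in cubic graphs to show that minimizing the number of violated inequalities is APX-hard. In that problem the thresholds are given and the count is optimized, whereas for the median the count is given and the threshold is optimized.

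Section 2 fixes the notation. Section 3 contains the whole proof of APX-hardness. Section 4, which that proof does not need, repeats the count for hypergraphs and obtains the factor 1/2. Section 5 mentions an open question.

## 2 The Maximum Median Problem

**Definition 1** For $T$ odd, the median $\operatorname{med}\{x\}$ of $x\in\mathbf R^T$ is its $\frac{T+1}{2}$-th largest entry, counting multiplicities.

We use the definition only in the following form:

$$\operatorname{med}\{x\}\ge t\iff\text{at least }\tfrac{T+1}{2}\text{ entries of }x\text{ are at least }t. \tag{1}$$

Let $R$ be the rational $T\times K$ matrix with columns $r^1,\dots,r^K$, where $T$ is odd. The Maximum Median Problem is

$$\operatorname{opt}(R)=\max\Big\{\operatorname{med}\{R\lambda\}\;:\;\sum_{j=1}^K\lambda_j=1,\ \lambda\ge0\Big\}. \tag{2}$$

All our matrices are nonnegative. For $0<\gamma\le1$, a *$\gamma$-approximation algorithm* returns in polynomial time a feasible rational $\lambda$ with $\operatorname{med}\{R\lambda\}\ge\gamma\operatorname{opt}(R)$. We understand APX-hardness as in [3]: by an approximation-preserving Turing reduction from an APX-hard problem, some $\varepsilon>0$ admits no $(1-\varepsilon)$-approximation algorithm unless P = NP.

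*Remark 1* The mixed integer model P2 of [3] maximizes $t$ subject to at least $\frac{T+1}{2}$ selected entries of $R\lambda$ being at least $t$. By (1), it has the same optimum as (2), and each of its feasible solutions has $t\le\operatorname{med}\{R\lambda\}$. Our results therefore hold for that model too.

## 3 Inapproximability by counting

A *node cover* of a graph $G$ is a set of nodes meeting every edge. Let $\tau(G)$ be the least size of one. The only outside result used in this section is the one from which [3] also starts.

**Theorem 1** (Alimonti and Kann [1]; see also [9]) *Minimum node cover is APX-hard on graphs of maximum degree at most 3. In particular, there is a $\delta>0$ such that, unless P = NP, no polynomial time algorithm finds a node cover of size at most $(1+\delta)\tau(G)$ in every such graph $G$.*

*The reduction* Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and $m$ edges, and let $k\in\{1,\dots,n\}$. The 0/1 matrix $R_k$ has one column for each node and $T=2(m+k)-1$ rows. The rows are chosen so that the entries of $R_k\lambda$ are:

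- $\lambda_u+\lambda_v$, once for each edge $uv$;
- $\lambda_v$, once for each node $v$;
- $0$, in the remaining $T-m-n$ positions.

This is possible because $m\ge n-1$ and $k\ge1$ give $T\ge m+n$. The median of $R_k\lambda$ is its $(m+k)$-th largest entry.

*Example 1* For the cycle on the nodes $1,\dots,5$ and $k=2$, the median is the seventh largest of the thirteen numbers

$$\lambda_1+\lambda_2,\ \ \lambda_2+\lambda_3,\ \ \lambda_3+\lambda_4,\ \ \lambda_4+\lambda_5,\ \ \lambda_5+\lambda_1,\quad\lambda_1,\dots,\lambda_5,\quad0,\ 0,\ 0.$$

The first lemma turns covers into weights, as in [3]. The second goes back.

**Lemma 2** *If $G$ has a node cover of size $k$, then $\operatorname{opt}(R_k)\ge1/k$.*

*Proof* Give weight $1/k$ to each node of the cover. All $m$ edge entries and $k$ of the node entries are then at least $1/k$, and (1) applies. □

**Lemma 3** *Given a feasible $\lambda$ with $z=\operatorname{med}\{R_k\lambda\}>0$, one can find in polynomial time a node cover of $G$ of size at most $2/z-k$.*

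*Proof* Put

$$A=\{v:\lambda_v\ge z\},\qquad B=\{v:\lambda_v\ge z/2\},$$

and let $F$ be the set of edges with no end in $B$. Since $A\subseteq B$ and the weights sum to 1,

$$1\ \ge\ z|A|+\tfrac z2|B\setminus A|\ =\ \tfrac z2\big(|A|+|B|\big). \tag{3}$$

At least $m+k$ entries of $R_k\lambda$ reach $z$. The zero entries and the entries of the edges in $F$ do not, and exactly $|A|$ node entries do. Hence

$$m+k\ \le\ m-|F|+|A|. \tag{4}$$

Adding to $B$ one end of each edge in $F$ gives a node cover. By (4) and then (3), its size is at most

$$|B|+|F|\ \le\ |B|+|A|-k\ \le\ 2/z-k.\qquad\square$$

*Example 1 (continued)* The weights $\lambda=(\frac13,\frac13,\frac13,0,0)$ have median $z=\frac13$. Here $A=B=\{1,2,3\}$, and $F$ consists of the edge joining 4 and 5. The cover produced has $4=2/z-k$ nodes.

**Theorem 4** *The Maximum Median Problem is APX-hard, even for 0/1 matrices with at most two ones in each row and at most four ones in each column.*

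*Proof* If $G$ has maximum degree at most 3, every $R_k$ has the stated form. Suppose that such matrices admit a $(1-\varepsilon)$-approximation algorithm, with $0<\varepsilon<1$. Node covers can be computed one component at a time, ignoring isolated nodes, so let $G$ be connected with $n\ge2$.

Run the algorithm on $R_1,\dots,R_n$, apply Lemma 3 whenever the median returned is positive, and keep the smallest cover. For $k=\tau(G)$, Lemma 2 guarantees a median $z\ge(1-\varepsilon)/k$. The cover kept therefore has size at most

$$\frac{2k}{1-\varepsilon}-k=\frac{1+\varepsilon}{1-\varepsilon}\,\tau(G).$$

The ratio tends to 1 as $\varepsilon\to0$. For $\varepsilon=\delta/(2+\delta)$ it equals $1+\delta$, which by Theorem 1 implies P = NP. □

*Remark 2* For $\varepsilon\le\frac12$ the ratio above is at most $1+4\varepsilon$, compared with $1+6\varepsilon$ in [3]. The degree bound served only to limit the number of ones in a column. Thus a $\gamma$-approximation algorithm for 0/1 matrices with at most two ones in each row approximates node cover in all graphs within $2/\gamma-1$. A recent preprint [8] states that node cover is NP-hard to approximate within every constant below 2. Granting that result, every constant $\gamma>2/3$ is excluded for these matrices unless P = NP.

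## 4 A stronger bound from hypergraphs

Longer rows give an explicit constant. In a *$d$-uniform hypergraph* each edge is a set of $d$ nodes, and node covers are defined as before.

**Theorem 5** (Dinur et al. [5]) *For every fixed $d\ge3$, it is NP-hard to approximate minimum node cover in $d$-uniform hypergraphs within any constant factor less than $d-1$.*

**Theorem 6** *Let $\frac12<\gamma\le1$ be a constant. Unless P = NP, the Maximum Median Problem has no $\gamma$-approximation algorithm on 0/1 matrices.*

*Proof* Fix an integer $d\ge3/(2-1/\gamma)$, and note that $d\ge3$. Take a $d$-uniform hypergraph with $n$ nodes, at least one edge, and minimum cover size $\tau$. Repeat an edge, if necessary, until the number $m$ of edges is at least $n-1$. This does not change the covers. Build $R_k$ as in Sect. 3, with the entry $\sum_{v\in e}\lambda_v$ for each edge $e$. The proof of Lemma 2 is unchanged.

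In the proof of Lemma 3, take $B=\{v:\lambda_v\ge z/d\}$, and let $F$ consist of the edges disjoint from $B$, with their repetitions. These edges still have entries below $z$. So (4) holds, and in particular $|A|\ge k$. Inequality (3) becomes $|B|+(d-1)|A|\le d/z$. The cover obtained has size at most

$$|B|+|F|\ \le\ |B|+|A|-k\ \le\ \frac dz-(d-2)|A|-k\ \le\ \frac dz-(d-1)k.$$

Now run a $\gamma$-approximation algorithm for $k=1,\dots,n$, as in Theorem 4. For $k=\tau$ it returns a median $z\ge\gamma/\tau$. We thus find a cover of size at most

$$\Big(\frac d\gamma-d+1\Big)\tau=\Big(d+1-d\big(2-\tfrac1\gamma\big)\Big)\tau\ \le\ (d-2)\tau.$$

By Theorem 5, P = NP. □

## 5 Future research

Theorem 6 leaves open the best approximation factor attainable on 0/1 matrices. The present reduction cannot give a gap larger than 2 through a better choice of hypergraphs alone. If the edges have a fractional cover of total weight at most $k$, adding weight 1 on $k$ distinct nodes and normalizing gives a median of at least $1/(2k)$. Such a fractional cover exists whenever a node cover of size $k$ does, and linear programming finds one. Deciding whether the factor 1/2 itself can be attained will therefore take either a different reduction or a matching algorithm.
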